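# Rigidity of Memoryless Cross-Gradient Aggregation for Decentralized Learning from Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-Gradient Aggregation (CGA) treats non-IID data by combining the gradients of neighboring agents nonlinearly. We ask whether any rule of this kind can be relied on to converge, to any limit at all, on a sparse graph.

Consider memoryless rules that weight neighboring gradients by locally Lipschitz functions of their inner products, and that have a nondegenerate equilibrium at which all $N$ agents have positive weight. We prove a dichotomy on every connected graph of diameter at least six and on every ring with at least seven agents. Either the network's summed update is a fixed linear combination of the gradients, or smooth strongly convex losses in dimension $N-1+m$ make the network follow any prescribed scalar differential equation of order $m$, to any accuracy on a compact set. In the second case, which includes CGA, there is an instance on which the models circulate forever from an open set of initializations, for all sufficiently small non-summable step sizes. Both graph thresholds are sharp.

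For $C^1$ Lipschitz memoryless rules whose summed update is strongly monotone in each gradient, we settle every graph in dimension at least three: a convergent nonlinear rule exists exactly when two closed neighborhoods cover the graph. Finally, a tracking variable removes the obstruction while keeping CGA's constraints. With exact gradients and generic smooth losses in dimension at least $2N-3$, all its limit points are stationary for the average loss, provided no agent is adjacent to all others.

## 1 Introduction

In decentralized learning, agents train a common model by taking local gradient steps and averaging parameters with their neighbors (Lian et al., 2017). When their data differ, their gradients conflict. Esfandiari et al. (2021) proposed to resolve the conflict locally. In their CGA algorithm, an agent collects the gradients of its neighbors' losses at its own model. It then applies the projection of Lopez-Paz and Ranzato (2017) to obtain a direction that conflicts with none of these *cross-gradients*.

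CGA performs well in their experiments. Its $O(1/\sqrt{NK})$ rate over $K$ iterations, however, is derived under the condition that the projection moves each gradient by only $O(1/\sqrt K)$. The analysis therefore does not explain what happens when the projection matters. One might hope that CGA then reaches some other compromise between the agents, or that a better nonlinear rule would. We show that this hope fails on sparse graphs for two broad classes of rules.

**Nonlinear aggregation**: When one machine sees all gradients, many nonlinear rules converge. MGDA (Désidéri, 2012) is a classical example. Quinton and Rey (2024) give conditions under which UPGrad, which is the network average of CGA on a complete graph, reaches the Pareto front of convex losses. Hu, Ho and Yu (2026) give a general sufficient condition based on alignment. In the decentralized setting, Aketi, Kodge and Roy (2022) replace CGA's projection by fixed averages of cross-gradients and report competitive accuracy.

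**Negative results**: The closest general result we know is due to Boudou, Le Bars, Gupta and Bellet (2026). They prove that only affine aggregation preserves monotonicity of the update operator. Monotonicity is not necessary for convergence, as the rules above show, and we find that the difference is decided by the communication graph. Chen et al. (2022) show that a particular decentralized adaptive method can miss the stationary points of the average loss. Our simulation theorem is in the spirit of Smale (1976), who embedded arbitrary dynamics in competitive systems, and of Andrade, Frongillo and Piliouras (2021), who did so for learning in games.

**Contributions**: (i) We prove that, under a sparsity condition and a nondegeneracy condition, every rule based on inner products is either linear in total or simulates arbitrary scalar differential equations on strongly convex losses. (ii) For smooth, strongly monotone rules with no symmetry assumption, we determine exactly which graphs admit a convergent nonlinear rule. (iii) We show that projecting a tracked global gradient, with the same constraints as CGA, restores convergence guarantees. Table 1 summarizes these results.

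*Table 1. Results on nonlinear gradient aggregation.*

| Result | Rules | Gradients seen | Conclusion |
|---|---|---|---|
| Quinton–Rey; Hu et al. | non-conflicting or aligned | all | sufficient conditions for convergence |
| Boudou et al. | non-affine | all | monotonicity can fail |
| Theorem 1 | Gram rules with a balance point | sparse neighborhoods | linear, or simulates any scalar equation |
| Theorem 2 | responsive rules | any neighborhoods | nonlinear convergence is possible iff two neighborhoods cover |
| Theorem 3 | CGA's projection with tracking | neighborhoods in any connected graph | guarantees without a bound on projection error |

## 2 Cross-Gradient Rules

### 2.1 Problem Formulation

There are $N\ge2$ agents on a connected graph. Agent $l$ has a loss $f_l:\mathbb R^d\to\mathbb R$, and $\mathcal F=\frac1N\sum_l f_l$. The mixing matrix $\Pi=(\pi_{jl})$ is symmetric and doubly stochastic, with $\|\Pi-\frac1N\mathbf 1\mathbf 1^\top\|\le\sqrt\rho<1$. We put $\chi=1/(1-\sqrt\rho)$.

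Agent $j$ has an *input set* $S_j\ni j$. For CGA this is its closed neighborhood. At iteration $k$ it obtains the cross-gradients $g_k^{jl}=\nabla f_l(x_k^j)$ for $l\in S_j$.

**Definition 1.** A *rule* is a family of maps $A_j:(\mathbb R^d)^{S_j}\to\mathbb R^d$. Its *net direction* is
$$D(g_1,\dots,g_N)=\sum_j A_j\big((g_l)_{l\in S_j}\big).$$

Rules are memoryless: they see only the current gradients. We run them in the update law of CGA, with any fixed momentum $\beta\in[0,1)$:
$$v^j_{k+1}=\beta v^j_k-\alpha_kA_j\big((g_k^{jl})_{l\in S_j}\big),\qquad x^j_{k+1}=\sum_l\pi_{jl}x^l_k+v^j_{k+1}.\tag{1}$$
Initially $x_0^j=x_0$ and $v_0^j=0$. Bars denote averages over agents.

An *$\alpha_0$-run* has $0<\alpha_k\le\alpha_0$ and $\sum_k\alpha_k=\infty$. Each cross-gradient in it may carry an arbitrary error of norm at most $\alpha_0$.

Call the losses *benign* if each is strongly convex, has a Lipschitz gradient, and satisfies $\sup_x\|\nabla f_l(x)-\nabla\mathcal F(x)\|<\infty$.

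**Definition 2.** A rule is *convergent* if, for all benign losses and every $x_0$, there is $\alpha_0>0$ such that $\bar x_k$ converges in every $\alpha_0$-run with exact gradients and $\alpha_k\to0$.

A rule *circulates* if there are benign losses, a linear map $\mathcal R:\mathbb R^d\to\mathbb R^2$, a nonempty open set of initial points, and $\alpha_0>0$ with the following property. In every $\alpha_0$-run from that set, $\mathcal R\bar x_k$ and every $\mathcal Rx^j_k$ stay in a fixed annulus and wind around it infinitely often.

Convergence here places no requirement on the limit. A circulating rule is not convergent.

### 2.2 Two Classes of Rules

**Definition 3.** A *Gram rule* has the form
$$A_j=\sum_{l\in S_j}w_{jl}(\Gamma_{S_j})\,g_l,$$
where $\Gamma=(\langle g_i,g_k\rangle)_{i,k}$, the matrix $\Gamma_{S_j}$ is its principal block on $S_j$, and each $w_{jl}$ is locally Lipschitz on positive definite matrices. Its *total weights* are $W_l=\sum_{j:\,l\in S_j}w_{jl}$, so that $D=\sum_lW_lg_l$. The rule is *linear* if $W(\Gamma)$ is the same for all positive definite $\Gamma$.

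The weights may have either sign and may be unbounded or discontinuous at singular blocks. CGA is a Gram rule. It projects $g_j$ onto the cone
$$C_j=\{z:\langle z,g_l\rangle\ge0\text{ for all }l\in S_j\}.$$
By duality, the projection is $g_j+\sum_{l\in S_j}u_{jl}g_l$ with $u_{jl}\ge0$.

**Definition 4.** A rule is *responsive* if every $A_j$ is $C^1$ and globally Lipschitz, $D(0)=0$, and there is $c>0$ such that the symmetric part of each Jacobian $\partial D/\partial g_l$ is at least $cI$ everywhere.

Responsive rules need not commute with rotations. For example, an agent may add to its own gradient a smooth Lipschitz coordinatewise statistic of its neighbors' gradients that is nondecreasing and vanishes at zero.

### 2.3 The Tracked CGA Algorithm

We also study a variant with memory. Let $C^j_k$ be the CGA cone built from the cross-gradients at $x_k^j$. Starting from $x^j_0=x_0$ and $t_0^j=v_0^j=g_0^{jj}$, set
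$$\begin{aligned}
\tilde g^j_k&=\operatorname{proj}_{C_k^j}(t^j_k),& x^j_{k+1}&=\sum_l\pi_{jl}x^l_k-\alpha\tilde g^j_k,\\
v^j_{k+1}&=(1-\theta)v^j_k+\theta g^{jj}_{k+1},\qquad& t^j_{k+1}&=\sum_l\pi_{jl}t^l_k+v^j_{k+1}-v^j_k.
\end{aligned}\tag{2}$$
The last update is gradient tracking (Di Lorenzo and Scutari, 2016; Nedić, Olshevsky and Shi, 2017). As in CGA, the direction $\tilde g_k^j$ conflicts with none of agent $j$'s cross-gradients.

## 3 Convergence Analysis

Call two agents *strangers* if no input set contains both. For closed neighborhoods, this means that their distance is at least three. The *stranger graph* joins every pair of strangers.

**Assumption 1.** The stranger graph is connected and not bipartite.

**Assumption 2.** The Gram rule has a *balance point*: a positive semidefinite $\Gamma$ of rank $N-1$ such that $W(\Gamma)$ has positive entries and $\Gamma W(\Gamma)=0$.

Assumption 1 expresses sparsity. Assumption 2 asks for one nondegenerate configuration at which the net direction vanishes and every agent counts. Some such condition is necessary: a rule in which one agent clips its own gradient and all others output zero is nonlinear and convergent. Section 4 verifies both assumptions in standard cases.

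For smooth $\Phi:\mathbb R^m\to\mathbb R$, let $X_\Phi(q)=(q^{(2)},\dots,q^{(m)},\Phi(q))$, where $q^{(i)}$ is the $i$th coordinate. This is the first-order form of a general autonomous scalar equation of order $m$.

**Definition 5.** A rule *simulates order $m$* if, for every smooth $\Phi$, compact $Q\subset\mathbb R^m$ with nonempty interior, and $\varepsilon>0$, there exist

- benign losses and a linear map $\mathcal R:\mathbb R^d\to\mathbb R^m$,
- a set $U$ with nonempty interior and $\mathcal RU=Q$, and
- constants $\tau,\alpha_0>0$ with $\tau\alpha_0\le\varepsilon$,

such that every $\alpha_0$-run from $U$ admits a sequence $q_k$, with $q_0=\mathcal Rx_0$, satisfying
$$\max_j\|\mathcal Rx_k^j-q_k\|\le\varepsilon,\qquad\Big\|\frac{q_{k+1}-q_k}{\tau\alpha_k}-X_\Phi(q_k)\Big\|\le\varepsilon\tag{3}$$
as long as $q_0,\dots,q_k\in Q$.

### 3.1 Theoretical Results

All proofs are in the Appendix. The first step shows that nonlinearity anywhere forces the relative weights to vary at some balance point.

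**Lemma 1.** Let a nonlinear Gram rule satisfy Assumptions 1 and 2. Then there are a balance point $\Gamma$, with $\lambda=W(\Gamma)$, and a symmetric matrix $E$ with $\lambda^\top E\lambda=0$, such that
$$W(\Gamma+tE)=\lambda+t\omega+o(t)\quad(t\to0),\qquad\omega\notin\mathbb R\lambda.$$

We use this variation as the input of a linear control system. Sparsity also lets us choose convex losses that hold the network near the balance point without changing, to first order, any inner product that an agent can see. Together these facts give the main theorem.

**Theorem 1.** Let a Gram rule satisfy Assumptions 1 and 2.

(a) If it is nonlinear, it simulates order $m$ for every $m\ge1$, in every dimension $d\ge N-1+m$.

(b) If it is nonlinear and $d\ge N+1$, it circulates. Moreover, for every $\Delta>0$, the instance can be chosen so that, for every $j$ and infinitely many $k$, some point $x'$ satisfies
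$$f_l(x')\le f_l(x_k^j)-\Delta\quad\text{for all }l.$$
The losses are $2$-smooth, and $\sup_x\|\nabla f_l-\nabla\mathcal F\|$ is bounded by a constant depending only on the rule.

(c) If it is linear, its maps $A_j$ are continuous, and $d\ge N+1$, it is convergent.

Part (b) rules out convergence to the Pareto set as well as convergence to a point. The losses do not depend on the step sizes, the momentum, or the mixing weights.

Linearity concerns the *total* weights. Cross-gradients may still move weight from one agent's update to another's. They cannot adapt the influence of any agent's loss on the network as a whole.

For responsive rules we obtain the exact condition on the input sets.

**Theorem 2.** Let $d\ge3$.

(a) Suppose $S_j\cup S_{j'}\ne[N]$ for all $j,j'$. Then every responsive rule either circulates, or is convergent and satisfies $D(g)=M\sum_l\lambda_lg_l$ for a fixed matrix $M$ and fixed $\lambda_l>0$.

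(b) Suppose two input sets cover $[N]$. Then there is a convergent rule with nonlinear $D$. It is responsive, and it is also a Gram rule with a balance point.

For closed neighborhoods, a convergent responsive rule with nonlinear net direction therefore exists if and only if the graph has domination number at most two.

The final theorem shows that memory avoids these obstructions. A point is *Pareto stationary* if some convex combination of the gradients vanishes there.

**Theorem 3.** Let each $f_l$ have an $L$-Lipschitz gradient, and let $\Delta_0=\mathcal F(x_0)-\inf\mathcal F<\infty$. Convexity is not assumed. Put $\delta_0^2=\frac1N\sum_l\|\nabla f_l(x_0)-\nabla\mathcal F(x_0)\|^2$. Run (2) with closed neighborhoods and
$$\alpha=\frac1{4L(4\chi^2+1/\theta)}.$$

(a) Suppose that, given the past, the self-gradients are independent and unbiased, with variance at most $\sigma^2$. For $K\ge N$ and $\theta=\sqrt{N/K}$,
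$$\frac1{KN}\sum_{k<K}\sum_j\mathbb E\big\|\operatorname{proj}_{C_k^j}\nabla\mathcal F(\bar x_k)\big\|^2
=O\!\left(\frac{L\Delta_0+\sigma^2}{\sqrt{NK}}+\frac{\chi^2(L\Delta_0+N\sigma^2+\delta_0^2)}K\right).$$

(b) With exact gradients and $\theta=1$, we have $x_k^j-\bar x_k\to0$, and every limit point $x$ of $\bar x_k$ is Pareto stationary. If no agent is adjacent to all others and $(\nabla f_l(x))_l$ has rank at least $N-1$, then $\nabla\mathcal F(x)=0$.

(c) If $d\ge2N-3$, then for almost every $(b_1,\dots,b_N)$, the losses $f_l+\langle b_l,\cdot\rangle$ satisfy this rank condition at every point.

Part (a) bounds projected gradients, and we do not claim the same bound for $\|\nabla\mathcal F\|^2$. In part (b), sparsity helps: the neighborhoods cannot all block descent of $\mathcal F$ at a point of rank at least $N-1$.

## 4 Consequences for Standard Topologies

Suppose $S_j$ is the ball of radius $r$ around $j$. Assumption 1 holds in the following two cases.

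- *The diameter is at least $4r+2$.* Take a shortest path of length $4r+2$. Its endpoints and midpoint are pairwise strangers, and every agent is a stranger to an endpoint.
- *The graph is a ring with $N\ge4r+3$.* Agents $i$ and $i+1$ have the common stranger $i+2r+2$. Any two agents, including two strangers, are therefore joined by an even walk in the stranger graph.

Both bounds are sharp for $r\ge1$. Two balls cover a ring or path with at most $4r+2$ agents, so Theorem 2(b) applies there. In particular, no fixed number of extra hops avoids Theorem 1 on large graphs of bounded degree.

Assumption 2 holds whenever $W$ is continuous and positive on all Gram matrices. To see this, take affinely independent $c_1,\dots,c_N$. For a probability vector $p$, put $g_l(p)=\sum_ip_ic_i-c_l$. By Brouwer's theorem, the map $p\mapsto W/\sum_lW_l$, evaluated at $g(p)$, has a fixed point. Its Gram matrix is a balance point. CGA has unbounded weights and is checked separately in the Appendix.

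**Corollary 1.** Theorem 1(a) and (b) apply to:

1. CGA, and neighborhood PCGrad (Yu et al., 2020) with a fixed projection order, on every graph of diameter at least six and every ring with at least seven agents;
2. neighborhood MGDA on those rings;
3. norm clipping of each agent's own gradient, on every graph with $N\ge3$.

The first item includes the rings of 10 and 40 agents used by Esfandiari et al. (2021). Our instances for CGA satisfy all four of their standing assumptions with finite constants. Their additional condition that the projection error be $O(1/\sqrt K)$ therefore cannot be dropped, even for strongly convex losses and exact gradients.

## 5 Conclusions

Within the two classes studied here, a memoryless rule that always converges on a sufficiently sparse graph has a linear net direction. Tracking allows the nonlinear constraints of CGA to be kept.

The negative results concern worst-case, ill-conditioned losses and small gradient errors. They do not contradict good performance on particular data. They also do not cover rules that use loss values, model differences, or accumulated compression errors, as the compressed version of CGA does. For Gram rules, we leave open the graphs that violate Assumption 1 but are not covered by two neighborhoods.

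## A Appendix

### A.1 Proof of Lemma 1

Regard $W$ as a function on the open set of symmetric $N\times N$ matrices whose blocks $\Gamma_{S_j}$ are all positive definite. It is locally Lipschitz there and has two locality properties.

- **(L1)** $W$ does not depend on entries indexed by a pair of strangers.
- **(L2)** $W_l$ does not depend on row or column $i$ when $i$ is a stranger to $l$.

Every balance point lies in this open set, because its kernel vector has no zero entry and no $S_j$ equals $[N]$. Near a balance point, write $\widehat W=W/\sum_lW_l$.

*Step 1: every symmetric matrix sufficiently near a balance point becomes a balance point after changing only stranger entries.*

For a positive vector $p$, consider the map $E\mapsto Ep$ on symmetric matrices supported on stranger pairs. If $c$ is orthogonal to its image, then $c_i/p_i=-c_k/p_k$ for every stranger pair. Assumption 1 gives $c=0$. The map is therefore onto $\mathbb R^N$, with a right inverse that is locally bounded in $p$.

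If $\Gamma$ is near a balance point, then $p=W(\Gamma)$ is positive and $\Gamma p$ is small. Choose a small $E$, supported on stranger pairs, with $(\Gamma+E)p=0$. By (L1), $W(\Gamma+E)=p$. By continuity, $\Gamma+E$ has $N-1$ positive eigenvalues. Its remaining eigenvalue is zero, so it is a balance point.

*Step 2: some balance point has no neighborhood on which $\widehat W$ is constant.*

Suppose otherwise, and take a box around a balance point on which $\widehat W$ is constant. Changing the entry $(i,k)$ leaves $W_l$ fixed for any stranger $l$ of $i$, by (L2). It therefore leaves all of $W$ fixed. Thus $W$ itself is constant near every balance point.

Let $\lambda$ be the value of $W$ at one balance point, and consider the convex set
$$\mathcal V=\{\Gamma\succeq0:\ker\Gamma=\mathbb R\lambda\}.$$
Its subset $\{W=\lambda\}$ is nonempty and relatively closed. This subset consists of balance points, so it is also relatively open. Hence $W=\lambda$ throughout $\mathcal V$.

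Now take linearly independent $g_1,\dots,g_N$, an agent $l$, and a stranger $k$ of $l$. Replace $g_k$ by $-\sum_{i\ne k}\lambda_ig_i/\lambda_k$. This puts the Gram matrix in $\mathcal V$ without changing $W_l$. Hence $W_l=\lambda_l$ at the original configuration. The rule is linear, a contradiction.

*Step 3: differentiation.*

By Step 2, there is a segment $\Gamma^*+tE$, $0\le t\le1$, lying in the neighborhood of Step 1, on which $W$ is Lipschitz and $\widehat W$ is nonconstant. By absolute continuity, at some interior $t_0$ the derivative $\omega$ of $W$ exists and that of $\widehat W$ is nonzero. Thus $\omega$ is not proportional to $\lambda:=W(\Gamma^*+t_0E)$.

Use Step 1 to turn $\Gamma^*+t_0E$ into a balance point $\Gamma$. Change one symmetric pair of stranger entries of $E$ so that $\lambda^\top E\lambda=0$. By (L1), neither change affects $W$ along the line. ∎

### A.2 Auxiliary Lemmas

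Write $D(x)$ for $D(\nabla f_1(x),\dots,\nabla f_N(x))$. We use the auxiliary sequence of Yu, Jin and Yang (2019):
$$\hat x_k=\bar x_k+\frac\beta{1-\beta}\bar v_k,\qquad\gamma_k=\frac{\alpha_k}{N(1-\beta)}.$$

**Lemma 2.** Let the losses be $C^1$, let $U$ be compact, and suppose each $A_j$ is continuous near $\{(\nabla f_l(x))_{l\in S_j}:x\in U\}$. For every $\varepsilon'>0$ and all sufficiently small $\alpha_0$, every $\alpha_0$-run with $\hat x_0,\dots,\hat x_k\in U$ satisfies
$$\hat x_{k+1}=\hat x_k-\gamma_k\big(D(\hat x_k)+e_k\big),\qquad\|e_k\|\le\varepsilon',\qquad\max_j\|x^j_k-\hat x_k\|\le\varepsilon'.$$
If the gradients are exact, $\alpha_k\to0$, and $\hat x_k$ stays in $U$, then $e_k\to0$ and $x^j_k-\hat x_k\to0$.

*Proof.* Averaging (1) gives
$$\hat x_{k+1}-\hat x_k=\frac{\bar v_{k+1}-\beta\bar v_k}{1-\beta}=-\gamma_k\sum_jA_j\big((g^{jl}_k)_{l\in S_j}\big).$$
Choose compact neighborhoods of the stated inputs on which the $A_j$ are uniformly continuous and bounded by $B$. Suppose all inputs before time $k$ lie in these neighborhoods. Then
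$$\|v^j_i\|\le\frac{\alpha_0B}{1-\beta}\quad(i\le k),\qquad\|x^j_k-\bar x_k\|\le\frac{\sqrt N\chi\alpha_0B}{1-\beta}.$$
Thus $\|x^j_k-\hat x_k\|=O(\alpha_0)$, uniformly in $k$. For small $\alpha_0$, the inputs at time $k$ lie in the neighborhoods too, which closes the induction. Uniform continuity bounds $e_k$. If $\alpha_k\to0$, the same contracting recursions give $v_k^j\to0$ and $x_k^j-\bar x_k\to0$, proving the last claim. ∎

**Lemma 3.** Suppose the $A_j$ are continuous. Suppose also that, for some nonzero $\lambda\ge0$, we have $\langle s,D(g)\rangle>0$ whenever $s=\sum_l\lambda_lg_l\ne0$. Then the rule is convergent.

*Proof.* The function $F=\sum_l\lambda_lf_l$ is smooth and strongly convex. Apply Lemma 2 on $U=\{F\le F(x_0)+2\}$ to get
$$F(\hat x_{k+1})=F(\hat x_k)-\gamma_k\big(\langle\nabla F(\hat x_k),D(\hat x_k)\rangle+O(\|e_k\|+\gamma_k)\big).$$
For each $t>0$, the inner product has a positive lower bound on $U\cap\{F\ge\min F+t\}$. For small $\alpha_0$, therefore, $F$ decreases whenever it exceeds $F(x_0)+1$, and it never changes by more than $1$ in a step. So $\hat x_k$ stays in $U$, and $e_k\to0$.

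Fix $t>0$. Since $\sum_k\gamma_k=\infty$, the sequence visits $\{F<\min F+t\}$ arbitrarily late. After a late enough visit, it never leaves $\{F\le\min F+2t\}$. Hence $\hat x_k$ and $\bar x_k$ converge to the minimizer of $F$. ∎

A pair $(\mathsf A,\mathsf b)$ in dimension $m$ is *controllable* if $\mathsf b,\mathsf A\mathsf b,\dots,\mathsf A^{m-1}\mathsf b$ form a basis. The next proof uses the standard controller form (Sontag, 1998).

**Lemma 4.** Let $(\mathsf A,\mathsf b)$ be controllable. Suppose that, for every $u\in C_c^\infty(\mathbb R^m)$ and all small $\eta>0$, there are benign losses and linear coordinates $(Z,Y)$ in which the field $-D(x)$ reads
$$\dot Z=-HZ+\Xi(Y)+o(1),\qquad\dot Y=\tau_\eta\big(\mathsf AY+u(Y)\mathsf b+o(1)\big).\tag{4}$$
Here $\tau_\eta>0$, $H+H^\top\succ0$, $\Xi$ is continuous, and $H,\Xi$ do not depend on $\eta$. The errors vanish uniformly on compact sets of $(Z,Y)$ as $\eta\to0$. Suppose also that, on each such set, the continuity hypothesis of Lemma 2 holds for small $\eta$.

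Then the rule simulates order $m$, using any sufficiently small $\eta$.

*Proof.* Choose $c$ with $c^\top\mathsf A^i\mathsf b=0$ for $0\le i<m-1$ and $c^\top\mathsf A^{m-1}\mathsf b=1$. Let $T$ have rows $c^\top,c^\top\mathsf A,\dots,c^\top\mathsf A^{m-1}$. The product $T[\mathsf b,\dots,\mathsf A^{m-1}\mathsf b]$ is anti-triangular with ones on its antidiagonal, so $T$ is invertible.

Given $\Phi$ and $Q$, choose $u$ equal to $\Phi(TY)-c^\top\mathsf A^mY$ on $T^{-1}Q$. On that set,
$$T\big(\mathsf AY+u(Y)\mathsf b\big)=X_\Phi(TY).$$

There is $\kappa>0$ such that $\|I-\gamma H\|\le1-\kappa\gamma$ for small $\gamma>0$. Put
$$R_0=\frac{1+\max_{T^{-1}Q}\|\Xi\|}\kappa,\qquad U=\{\|Z\|\le R_0,\ TY\in Q\},\qquad\mathcal Rx=TY.$$
First take $\eta$ small. Then take $\varepsilon'$ and $\alpha_0$ in Lemma 2 small. In this way the $o(1)$ terms in (4), together with the rescaled errors $e_k$, can be made smaller than $\min\{1,\varepsilon/\|T\|\}$ on $U$.

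Let $(Z_k,Y_k)$ be the coordinates of $\hat x_k$. While $\hat x_k\in U$,
$$\|Z_{k+1}\|\le(1-\kappa\gamma_k)R_0+\kappa\gamma_kR_0=R_0.$$
So $\hat x_k$ can leave $U$ only when $q_k:=TY_k$ leaves $Q$. Until then, (3) holds with $\tau=\tau_\eta/(N(1-\beta))$, after decreasing $\varepsilon'$ and $\alpha_0$ if necessary. ∎

**Lemma 5.** A rule that simulates order $2$ circulates.

*Proof.* Write $q=(a,b)$. Take a smooth $\psi:\mathbb R^2\to[-1,1]$ equal to $1$ for $\|q\|\le2$ and to $-1$ for $\|q\|\ge3$. Put
$$\Phi(q)=-a+\psi(q)b,\qquad V_\pm=a^2\pm ab+b^2,\qquad Q=\{V_-\ge1,\ V_+\le24\}.$$
Both forms lie between $\frac12\|q\|^2$ and $\frac32\|q\|^2$. Differentiating along $X_\Phi$ gives
$$\dot V_-=V_-\ \text{ if }V_-\le2,\qquad\dot V_+=-V_+\ \text{ if }V_+\ge14.$$
The polar angle has derivative $-1+\psi ab/\|q\|^2\le-\frac12$.

Under (3), one step changes $V_\pm$ by $\tau\alpha_k(\dot V_\pm+O(\varepsilon))$, and $\tau\alpha_k\le\varepsilon$. For small $\varepsilon$, the value of $V_-$ increases when it lies in $[1,2]$ and cannot jump from above $2$ to below $1$. Similarly, $V_+$ cannot exceed $24$. Hence $q_k$ stays in $Q$ forever.

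Its angle decreases by at least $\tau\alpha_k/4$ per step, and these amounts have infinite sum. Each $\mathcal Rx_k^j$ is within $\varepsilon$ of $q_k$, and so is their average. ∎

### A.3 Proof of Theorem 1

Take $\Gamma,E,\lambda,\omega$ from Lemma 1. Let $n=d-m\ge N-1$, and write $\Gamma=G^\top G$, where $G$ has columns $g_1,\dots,g_N\in\mathbb R^n$. Up to scale, their only linear relation is $\sum_l\lambda_lg_l=0$.

*Step 1: curvature that the rule cannot see.*

Let $P_l$ be the orthogonal projector on $\mathbb R^n$ whose kernel is spanned by those $g_i$ for which $i$ is not a stranger to $l$. This includes $g_l$. We claim that
$$H:=\sum_l\lambda_lP_l\succ0.$$

If $Hz=0$, then $P_lz=0$ for all $l$. Write $z=\sum_ic_i\lambda_ig_i$. The vector $c$ is unique up to adding a constant. Since $P_lz=0$, some representation of $z$ uses no stranger of $l$. Thus $c$ is constant on the strangers of $l$.

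It follows that $c$ agrees at the endpoints of every even walk in the stranger graph. By Assumption 1, any two agents are joined by such a walk. So $c$ is constant and $z=0$.

*Step 2: a direction that moves the weights.*

Let $J$ be the orthogonal projector onto $\lambda^\perp$, and put $X=JE-\frac12JEJ$. Since $\lambda^\top E\lambda=0$, we have $X+X^\top=E$. The columns of $X$ lie in $\lambda^\perp$, which is the range of $G^\top$. Hence there are $h_1,\dots,h_N\in\mathbb R^n$ with
$$\langle g_i,h_k\rangle+\langle h_i,g_k\rangle=E_{ik}.\tag{5}$$
Since $\omega\notin\mathbb R\lambda$, we can also choose $a\in\mathbb R^N$ with
$$\langle a,\lambda\rangle=0,\qquad\langle a,\omega\rangle=1.\tag{6}$$

*Step 3: the losses.*

Put $\Lambda=\sum_l\lambda_l$ and $\mathsf M=\operatorname{diag}(1,\dots,m)$. For $u\in C_c^\infty(\mathbb R^m)$ and $x=(z,y)\in\mathbb R^n\times\mathbb R^m$, define
$$\begin{aligned}
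f_l(z,y)={}&\langle g_l,z\rangle+\sqrt{1+\|P_lz\|^2}+\frac{\eta^{1/2}}2\|z\|^2+\frac{\eta^5}{2\Lambda}y^\top\mathsf My-\eta a_l\langle\mathbf 1,y\rangle\\
&+\eta\,u(\eta^3y)\sin\langle h_l,z\rangle.
\end{aligned}\tag{7}$$

The Hessian of the first line is at least $\operatorname{diag}(\eta^{1/2}I,\eta^5I/\Lambda)$. The $zz$, $zy$ and $yy$ Hessian blocks of the second line are globally $O(\eta)$, $O(\eta^4)$ and $O(\eta^7)$. After multiplying on both sides by the inverse square root of that diagonal matrix, they are $O(\eta^{1/2})$, $O(\eta^{5/4})$ and $O(\eta^2)$. So $f_l$ is strongly convex for small $\eta$.

Its Hessian has norm at most $1+o(1)\le2$. Its gradient is within $\delta:=\max_i\|g_i\|+2$ of the gradient of the two quadratic terms, which are common to all agents. The losses are therefore benign, with the constants claimed in (b).

*Step 4: the net direction.*

Set $z=\eta Z$ and $y=\eta^{-3}Y$. Uniformly on compact sets of $(Z,Y)$,
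$$\begin{aligned}
\nabla_zf_l&=g_l+\eta\big(P_lZ+u(Y)h_l\big)+O(\eta^{3/2}),\\
\nabla_yf_l&=-\eta a_l\mathbf 1+\eta^2\mathsf MY/\Lambda+O(\eta^5).
\end{aligned}$$
If $i,k$ are not strangers, including the case $i=k$, then $P_ig_k=P_kg_i=0$. By (5),
$$\langle\nabla f_i,\nabla f_k\rangle=\Gamma_{ik}+\eta u(Y)E_{ik}+O(\eta^{3/2}).$$
These are the only inner products that the rule sees. Its input blocks are thus positive definite for small $\eta$, which gives the continuity required by Lemma 2. Lemma 1 and local Lipschitz continuity give
$$W=\lambda+\eta u(Y)\omega+o(\eta).$$

Now sum the gradients with these weights. Using $\sum_l\lambda_lg_l=0$ and (6), we obtain
$$\begin{aligned}
D_z&=\eta\Big(HZ+u(Y)\sum_l(\lambda_lh_l+\omega_lg_l)\Big)+o(\eta),\\
D_y&=\eta^2\big(\mathsf MY-u(Y)\mathbf 1\big)+o(\eta^2).
\end{aligned}$$
This is (4) with $\mathsf A=-\mathsf M$, $\mathsf b=\mathbf 1$ and $\tau_\eta=\eta^5$. The pair is controllable by the Vandermonde determinant. Lemma 4 proves (a).

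*Step 5: parts (b) and (c).*

Take $m=2$. Lemma 5 gives circulation. The change of coordinates in Lemma 4 is
$$\mathcal Rx=(Y_1-Y_2,\ 2Y_2-Y_1).$$
Since $\|q\|^2\ge2/3$ on $Q$ and the steps are small, each agent has $|Y_1-2Y_2|\ge1/4$ infinitely often.

At such a point, keep $z$ and $Y_1+Y_2$ fixed, and move $Y$ to minimize $Y^\top\mathsf MY$. This lowers that quadratic by $(Y_1-2Y_2)^2/3$. By (7), every loss falls by
$$\frac{(Y_1-2Y_2)^2}{6\Lambda\eta}+O(\eta),$$
which exceeds $\Delta$ for small $\eta$. This proves (b).

In (c), let $\lambda$ be the constant value of $W$. It is positive, because $W$ is continuous at a balance point. Linearly independent tuples are dense, so $D=\sum_l\lambda_lg_l$ everywhere by continuity. Apply Lemma 3. ∎

### A.4 Proof of Theorem 2

**Part (a).** Suppose a responsive rule does not circulate.

*Step 1: at every zero of $D$, its Jacobians are proportional.*

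Let $D(g)=0$, $B_l=\partial D/\partial g_l$ and $B=\sum_lB_l$. Suppose some $B^{-1}B_i$ is not scalar. Then it has a non-eigenvector $e\ne0$. Since $d\ge3$, there is a plane $\mathcal Y\perp e$ on which $B^{-1}B_ie$ has a nonzero projection $b$.

Write $x=z+y$ with $z\in\mathcal Y^\perp$ and $y\in\mathcal Y$, and let $P_z,P_y$ be the orthogonal projectors. The map $C=P_yB^{-1}|_{\mathcal Y}$ is invertible, because $B^{-1}$ has positive definite symmetric part. Choose a symmetric positive definite $M_0$ on $\mathcal Y$ such that $M_0C^{-1}b\notin\mathbb Rb$. This is possible because $M_0C^{-1}b$ ranges over an open set.

For $u\in C_c^\infty(\mathcal Y)$, put
$$f_l(x)=\langle g_l,x\rangle+\tfrac12\|z\|^2+\tfrac12\eta^4y^\top M_0y+\mathbf 1_{\{l=i\}}\,\eta\,u(\eta^3Cy)\sin\langle e,z\rangle.$$
The last term has Hessian blocks $O(\eta)$, $O(\eta^4)$ and $O(\eta^7)$, and a bounded gradient. As before, the losses are benign for small $\eta$.

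Use the linear coordinates $Z=z/\eta$ and $Y=\eta^3P_yB^{-1}x$. On compact sets of these coordinates, $Y=\eta^3Cy+O(\eta^4)$, and
$$D(x)=\eta\big(BZ+BM_0C^{-1}Y+u(Y)B_ie\big)+o(\eta).$$
Applying $-\eta^{-1}P_z$ and $-\eta^3P_yB^{-1}$ gives (4), with
$$H=P_zB|_{\mathcal Y^\perp},\qquad\mathsf A=-M_0C^{-1},\qquad\mathsf b=-b,\qquad\tau_\eta=\eta^4.$$
The pair is controllable by the choice of $M_0$. Lemmas 4 and 5 give circulation, a contradiction. Thus $B_l=w_lB$ at every zero, and responsiveness forces $w_l>0$.

*Step 2: the zero set is a subspace.*

The map $g_1\mapsto D(g)$ is continuous and strongly monotone, hence bijective. By the implicit function theorem, the zero set is the graph of a $C^1$ map $g_1=\Psi(g_2,\dots,g_N)$, with
$$\partial\Psi/\partial g_l=-(w_l/w_1)I.$$
Each coordinate of $\Psi$ therefore depends only on the same coordinate of its arguments. It follows that $w_l/w_1$ depends only on the first coordinates, and also only on the second coordinates. It is constant.

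Since $\Psi(0)=0$, the zero set is $\{\sum_l\lambda_lg_l=0\}$ for some $\lambda>0$. Rescaling the variables, we may take it to be $V=\{\sum_lg_l=0\}$.

*Step 3: locality forces linearity.*

Treat one scalar component of $D$ at a time, and take Fourier transforms of tempered distributions. Since $A_j$ depends only on the blocks in $S_j$, the transform of $D$ is supported in
$$\mathcal X=\bigcup_j\{\xi\in(\mathbb R^d)^N:\xi_l=0\text{ for }l\notin S_j\}.$$
Let $P_V$ be the orthogonal projector onto $V$, which subtracts the block average. No two input sets cover $[N]$, so the difference of any two points of $\mathcal X$ has a zero block. Consequently,
$$\|\xi-\xi'\|\le(1+\sqrt N)\|P_V(\xi-\xi')\|\qquad(\xi,\xi'\in\mathcal X).\tag{8}$$

Fix $h\in V$ and put $\Theta=D(\cdot+h)-D$. This function is bounded and continuous, it vanishes on $V$, and $\operatorname{supp}\widehat\Theta\subset\mathcal X$. We show that $\Theta=0$.

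Otherwise choose $\xi^0\in\operatorname{supp}\widehat\Theta$ whose set $I$ of nonzero blocks is maximal under inclusion. Let $\varphi$ be a Schwartz function on $V$ whose transform equals $1$ near $P_V\xi^0$ and is supported in a small ball around that point. Define
$$\Theta'(g)=\int_V\varphi(v)\Theta(g-v)\,dv.$$
Then $\Theta'$ is bounded and vanishes on $V$. Its transform $(\widehat\varphi\circ P_V)\widehat\Theta$ is nonzero.

By (8), this transform is supported in a small ball around $\xi^0$. On that ball all blocks in $I$ remain nonzero. By maximality, all other blocks vanish on the support.

Choose $k\notin I$, which is possible because $I$ lies in an input set. The transform of $\Theta'$ has compact support in $\{\xi_k=0\}$, so $\Theta'$ is a polynomial in $g_k$. Being bounded, it is independent of $g_k$. Every configuration can be moved into $V$ by changing $g_k$, so $\Theta'=0$. This is a contradiction.

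Thus $D$ is invariant under translations by $V$. Its transform is supported in $V^\perp\cap\mathcal X=\{0\}$, so $D$ is a polynomial. It is Lipschitz and vanishes on $V$. In the original variables, therefore, $D=M\sum_l\lambda_lg_l$. Responsiveness gives $M+M^\top\succ0$, and Lemma 3 gives convergence.

**Part (b).** Split the agents into two nonempty parts, each contained in an input set. Let $s_1,s_2$ be the sums of the gradients in the two parts, and put
$$\phi(s)=\Big(1+\frac1{\sqrt{1+\|s\|^2}}\Big)s.$$
Assign the term $\phi(s_i)$ to an agent whose input set contains part $i$. Agents with no assigned term output zero.

The map $\phi$ is odd, and its Jacobian lies between $I$ and $2I$. Hence $D=\phi(s_1)+\phi(s_2)$ is responsive, and
$$\langle s_1+s_2,D\rangle=\langle s_1-(-s_2),\,\phi(s_1)-\phi(-s_2)\rangle\ge\|s_1+s_2\|^2.$$
Lemma 3 gives convergence. The rule is a nonlinear Gram rule, and every configuration of rank $N-1$ with sum zero gives a balance point. ∎

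### A.5 Proof of Theorem 3

Part (a) follows the usual analysis of tracked moving averages; compare Xiao et al. (2023). For a sequence of agent vectors, write
$$[a]^2=\frac1{KN}\sum_{k<K}\sum_j\mathbb E\|a_k^j\|^2,\qquad\partial a_k=a_{k+1}-a_k.$$
Let $\|a_k\|_*$ be the root mean square over agents and randomness. If $\|a_{k+1}\|_*\le\kappa\|a_k\|_*+\|b_k\|_*$ with $0\le\kappa<1$, Young's convolution inequality gives
$$[a]\le\frac{[b]}{1-\kappa}+\frac{\|a_0\|_*}{\sqrt{K(1-\kappa)}}.\tag{9}$$

Put $R=[\tilde g]$. By (9), $[x-\bar x]\le\alpha\chi R$, and therefore $[\partial x]\le3\alpha\chi R$.

Split $v=v^{\rm s}+v^{\rm n}$ into the moving averages of the exact gradients and of the noise. The increments of $v^{\rm s}$ are a moving average of gradient increments. Hence
$$[\partial v^{\rm s}]\le3L\alpha\chi R,\qquad[\partial v^{\rm n}]\le2\theta\sigma,\qquad[\bar v^{\rm n}]^2\le\frac{\sigma^2}N\Big(\theta+\frac1{\theta K}\Big).$$
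The last bound uses conditional independence and unbiasedness. Since $\bar t=\bar v$, another application of (9) gives
$$[t-\bar v]\le3L\alpha\chi^2R+2\chi\theta\sigma+\sqrt{\chi/K}\,(\delta_0+\sigma).$$

The average exact self-gradient differs from $\nabla\mathcal F(\bar x_k)$ by a sequence that starts at zero and has norm at most $L\alpha\chi R$. Taking its moving average does not increase this norm. The moving average of $\nabla\mathcal F(\bar x_k)$ differs from its current value by a sequence of norm at most $L\alpha R/\theta$, again by (9). Combining these bounds,
$$\mathcal E:=[t-\nabla\mathcal F(\bar x)]\le L\alpha(4\chi^2+1/\theta)R+\nu=\frac R4+\nu,$$
where
$$\nu=2\chi\theta\sigma+\sqrt{\chi/K}\,(\delta_0+\sigma)+\sigma\sqrt{\frac{\theta+1/(\theta K)}N}.$$

Projection onto a closed convex cone satisfies $\langle t_k^j,\tilde g_k^j\rangle=\|\tilde g_k^j\|^2$. Summing the smoothness inequality for $\mathcal F(\bar x_k)$ therefore yields
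$$\Big(1-\frac{L\alpha}2\Big)R^2\le\frac{\Delta_0}{\alpha K}+\mathcal ER.$$
Since $L\alpha/2\le1/4$, it follows that
$$R^2\le\frac{4\Delta_0}{\alpha K}+4\nu^2.\tag{10}$$
Projections are nonexpansive, so the quantity in (a) is at most $(R+\mathcal E)^2$. Substituting $\alpha$ and $\theta$ proves (a).

For (b), put $\sigma=0$ and $\theta=1$. By (10), $KR^2$ and $K\mathcal E^2$ are bounded uniformly in $K$. Thus
$$\tilde g^j_k\to0,\qquad x_k^j-\bar x_k\to0,\qquad t_k^j-\nabla\mathcal F(x_k^j)\to0.$$
The dual form of the projection gives numbers $u_{jl,k}\ge0$, zero for $l\notin S_j$, such that
$$\sum_l\big(1/N+u_{jl,k}\big)\nabla f_l(x_k^j)\to0.$$
Divide by the sum of the coefficients, which is at least one, and pass to a subsequence along which $\bar x_k\to x$ and the normalized coefficients converge. For each $j$ we obtain a probability vector $p^j$ with
$$\sum_lp^j_l\nabla f_l(x)=0,\qquad p^j_l=\min_ip^j_i\quad\text{for }l\notin S_j.$$
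This proves Pareto stationarity.

If the gradients have rank at least $N-1$, all the $p^j$ coincide. If no agent is adjacent to all others, every $l$ lies outside some $S_j$. Every entry of the common vector is then minimal, so it is uniform and $\nabla\mathcal F(x)=0$.

Part (c) is a standard dimension count. The $d\times N$ matrices of rank at most $N-2$ form a set of dimension $dN-2(d-N+2)$. The bad perturbations are the image of the product of this set with $\mathbb R^d$ under the Lipschitz map $(G,x)\mapsto G-(\nabla f_l(x))_l$. Their Hausdorff dimension is at most $dN-d+2N-4<dN$, so they have measure zero. ∎

### A.6 Proof of Corollary 1

Assumption 1 was checked in Section 4. For clipping, the stranger graph is complete and has at least three vertices.

Each listed rule is a Gram rule. The weights of CGA and MGDA minimize a quadratic with Hessian $\Gamma_{S_j}$ over a fixed closed convex set, so they are locally Lipschitz when that block is positive definite. PCGrad composes finitely many projections onto the half-spaces $\{z:\langle z,g_l\rangle\ge0\}$, and its weights are locally Lipschitz there too. Clipping at level $c$ has weight $\min\{1,c/\|g_j\|\}$.

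Let $\mathsf L$ be the Laplacian of the stranger graph. It is positive semidefinite with kernel $\mathbb R\mathbf 1$, and every block $\mathsf L_{S_j}$ is diagonal. CGA and PCGrad leave orthogonal gradients unchanged, so $W(\mathsf L)=\mathbf 1$. For MGDA on a ring and for clipping, the diagonal entries of $\mathsf L$ are equal, and $W(\mathsf L)$ is a positive multiple of $\mathbf 1$. In each case $\mathsf L$ is a balance point.

Each rule is nonlinear. For CGA and PCGrad, $\sum_lW_l=N$ at orthogonal gradients, and introducing one conflicting adjacent pair makes the sum larger. For MGDA, shrinking one member of an orthonormal family moves its total weight from $1$ toward $3$. For clipping, the weight changes with the gradient norm. Theorem 1 now applies.

It remains to check that CGA's projection error is bounded on the losses (7). All gradients lie within $\delta$ of a common vector. If that vector has norm at least $3\delta$, their pairwise inner products are positive and the projection does nothing. Otherwise every gradient has norm at most $4\delta$. Since the cone contains zero, the projection error is then at most $4\delta$. ∎
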